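# The number of α-critical graphs and of the extreme copositive matrices they generate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many graphs generate irreducible or extreme copositive matrices through the stable set problem. We prove that, as $n\to\infty$, the number of α-critical graphs on $n$ vertices is
$$2^{\binom n2-\Theta(n^{3/2}\sqrt{\log n})}.$$
The same estimate holds for the cop-irreducible graphs of Dickinson and de Zeeuw, and for the extreme rays of the copositive cone generated by matrices with two distinct entries. For the lower bound we find a fixed set of $O(n^{3/2}\sqrt{\log n})$ vertex pairs on which any graph can be altered so that it becomes cop-irreducible and its matrix becomes extreme. We also show that recognising extreme copositive matrices is DP-complete.

**MSC:** 05C30, 05C69, 15B48, 68Q17, 90C25.

**Keywords:** α-critical, Asymptotic enumeration, Copositive, Extreme, Irreducible.

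## 1 Introduction

The extreme rays of the copositive cone $\mathcal{COP}^n$ have been classified for $n\le 6$ [1, 11]. In higher orders, graphs are a natural source of candidates, since each graph $G$ gives a matrix $Z_G$ on the boundary of the cone. Dickinson and de Zeeuw [7] characterised the graphs for which $Z_G$ is irreducible, and called them cop-irreducible. These form a subclass of the α-critical graphs, a classical family [9].

Using Small's catalogue of α-critical graphs [21], they found 57,459 cop-irreducible graphs with at most 13 vertices. Up to vertex duplication, only three of these failed their test for extremality. They also observed that such graphs make up a tiny fraction of the connected graphs. This leaves open how rich the construction is for large $n$.

The best earlier bounds that we know of come from graphs of bounded stability number. The complements of α-critical graphs with stability number $r$ are maximal $K_{r+1}$-free graphs. For $r=2$ they give the extreme matrices with entries $\pm1$ [4, 10], and there are $2^{n^2/8+o(n^2)}$ of them [3]. For fixed $r$, a construction in [2, 3], which arose from a discussion with Alon and Łuczak, gives $2^{(1-1/r)n^2/4+o(n^2)}$ maximal $K_{r+1}$-free graphs. These bounds reach a quarter of the exponent $\binom n2$ for extreme matrices, and half of it for α-critical graphs.

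Our main result, stated in Section 3, is that the full exponent is reached, with a deficit of order exactly $n^{3/2}\sqrt{\log n}$. This holds for α-critical graphs, for cop-irreducible graphs, and for those with $Z_G$ extreme. Graphs of bounded stability number turn out to be negligible: in each class, almost all graphs have stability number at least $n^{1/2-o(1)}$.

The lower bound is proved in Sections 4 and 5, where we make an arbitrary graph cop-irreducible by altering a vanishing proportion of its vertex pairs. The factor $\sqrt{\log n}$ arises there from storing sums over blocks. A similar factor in depth-three circuits for the majority function was recently shown to be avoidable [15], but in Sections 6 and 7 we prove that ours is necessary. In Section 8 we determine the complexity of testing extremality.

### Notation

We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and put
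$$\Lambda=n^{3/2}\sqrt{\log n}.$$
The identity and all-ones matrices are $I$ and $E$. The $i$th unit vector is $e_i$, and $e_S=\sum_{i\in S}e_i$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

## 2 Graphs and copositivity

All graphs are finite and simple. We write $A_G$ for the adjacency matrix of $G$, $N_G[v]$ for the closed neighbourhood of $v$, and $\alpha(G)$ for the largest size of a stable set. A graph is *α-critical* if deleting any edge increases $\alpha$. It is *α-covered* if any two nonadjacent vertices lie in a common maximum stable set. It is *cop-irreducible* if it is connected, α-critical and α-covered.

A symmetric matrix $X$ is *copositive* if $v^\top Xv\ge0$ for all $v\ge0$. A nonzero $v\ge 0$ with $v^\top Xv=0$ is a *zero* of $X$. A zero is *minimal* if no zero has a strictly smaller support under inclusion. For a zero $v$ of a copositive matrix $X$, first-order optimality gives
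$$Xv\ge0,\qquad (Xv)_i=0\ \text{ whenever } v_i>0. \tag{1}$$

A nonzero copositive matrix is *extreme* if, whenever it is a sum of two copositive matrices, both are multiples of it. A copositive matrix is *irreducible* if subtracting any nonzero positive semidefinite or nonnegative symmetric matrix destroys copositivity.

By [6, 16], the matrix $\lambda(I+A_G)-E$ is copositive exactly when $\lambda\ge\alpha(G)$, and it is interior to the cone when $\lambda>\alpha(G)$. We put
$$Z_G=\alpha(G)(I+A_G)-E.$$
By [7, Theorem 3], $Z_G$ is irreducible exactly when $G$ is cop-irreducible. By [7, Lemma 13], an extreme $Z_G$ always generates an exposed ray.

## 3 The number of cop-irreducible graphs

The following is the main result of this paper.

**Theorem 1.** *There are constants $0<c<C$ such that, for all sufficiently large $n$, each of the following numbers lies between $2^{\binom n2-C\Lambda}$ and $2^{\binom n2-c\Lambda}$:*

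1. *the number of α-critical graphs on $[n]$;*
2. *the number of cop-irreducible graphs on $[n]$;*
3. *the number of cop-irreducible graphs $G$ on $[n]$ with $Z_G$ extreme;*
4. *the number of extreme rays of $\mathcal{COP}^n$ generated by matrices with exactly two distinct entries.*

As $n!=2^{o(\Lambda)}$, the same estimates hold up to isomorphism. Theorem 1 follows from the next two results, which are proved in Sections 5 and 7.

**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $n$, some set $R$ of at most $C\Lambda$ pairs from $[n]$ has the following property. Every graph on $[n]$ agrees outside $R$ with a cop-irreducible graph $G$ on $[n]$ for which $Z_G$ is extreme.*

**Theorem 3.** *For all sufficiently large $n$, there are at most $2^{\binom n2-\Lambda/40000}$ α-critical graphs on $[n]$.*

*Proof of Theorem 1.* Theorem 2 supplies at least $2^{\binom n2-|R|}$ graphs for item 3. They give distinct rays, since the signs of the entries of $Z_G$ determine $G$. This proves all four lower bounds. Theorem 3 gives the upper bounds in items 1–3.

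Now let $X$ be extreme with two distinct entries. If $X$ is nonnegative, it is a multiple of some $e_ie_j^\top+e_je_i^\top$, which accounts for at most $n^2$ rays.

Otherwise scale its negative entry to $-1$. The other entry fills the diagonal, so $X=\lambda(I+A_G)-E$ for some $G$ and $\lambda$. As $X$ is on the boundary of the cone, $X=Z_G$. If some edge $ij$ had $\alpha(G-ij)=\alpha(G)$, then
$$Z_G=Z_{G-ij}+\alpha(G)(e_ie_j^\top+e_je_i^\top)$$
would not be extreme. Hence $G$ is α-critical, and Theorem 3 applies again. □

The same count shows that any set $R$ with the property in Theorem 2 has at least $\Lambda/40000$ elements. The order of magnitude there is thus the best possible.

## 4 Capping

In this section we give an operation which produces cop-irreducible graphs with extreme matrices while adding few vertices.

A *partitioned graph* is a graph together with a partition of its vertices into nonempty cliques $D_1,\dots,D_k$, called *parts*. An edge between different parts is a *cross edge*. A *transversal* is a set containing exactly one vertex of each part. We say that:

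- the graph is *blocked* if it has no stable transversal;
- a cross edge is *essential* if it is the only edge within some transversal;
- the graph is *tight* if it is blocked, all its cross edges are essential, and every vertex lies on a cross edge.

**Lemma 4.** *A blocked partitioned graph can be made tight by deleting cross edges and whole parts, without losing any of its essential edges. Adding a duplicate of a vertex to that vertex's part preserves tightness.*

*Proof.* While some cross edge is not essential, delete it. Each deletion leaves the graph blocked, and essential edges remain essential.

At the end, suppose that $v\in D_p$ lies on no cross edge. Then no cross edge meets $D_p$. Otherwise, take a transversal whose only edge is such a cross edge, and replace its vertex in $D_p$ by $v$. This gives a stable transversal, a contradiction. Deleting all parts that meet no cross edge now leaves a tight graph.

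The last statement holds because a vertex and its duplicate are interchangeable in transversals. □

The *capping* $G^+$ of a partitioned graph $G$ is formed as follows. To each part $D_p$ we add a *cap* $o_p$, joined to all of $D_p$. We then add a new part consisting of a single *apex* $\omega$, joined precisely to the caps. For example, capping an edge with two singleton parts gives the 5-cycle. A stable transversal of $G^+$ must contain $\omega$ and no cap, so $G^+$ is blocked exactly when $G$ is.

Call a stable set a *$p$-set* if it meets every part except $D_p$. Suppose that a transversal $S$ has $uv$ as its only edge, with $u\in D_p$. Then $S-u$ is a $p$-set containing $v$. Hence a tight graph has a $p$-set for every $p$, and each of its vertices lies in a $p$-set for some $p$.

**Lemma 5.** *If $G$ is tight with $k$ parts, then $G^+$ is tight and cop-irreducible, and $\alpha(G^+)=k$.*

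*Proof.* The graph $G^+$ is connected and blocked, and its $k$ caps form a stable set. Thus $\alpha(G^+)=k$.

An old cross edge remains essential, as we may add $\omega$ to its transversal. The edge $\omega o_p$ is the only edge in $A+o_p+\omega$, where $A$ is a $p$-set of $G$. So $G^+$ is tight, and deleting any cross edge increases $\alpha$.

If $u\ne v$ lie in $D_p+o_p$, then $u$, $v$ and the $k-1$ caps of the other parts span only the edge $uv$. Hence $G^+$ is α-critical.

Two nonadjacent vertices other than $\omega$ extend, by the caps of the remaining parts, to a stable set of size $k$. A vertex $v$ of $G$ lies in some $p$-set $A$ of $G$, and then $A+\omega$ is a maximum stable set containing $v$ and $\omega$. Hence $G^+$ is α-covered. □

**Lemma 6.** *If $G$ is tight, then $Z_{G^{++}}$ is extreme.*

*Proof.* Write $\Gamma=G^{++}$ and $\alpha=\alpha(\Gamma)$. A tight graph has at least two parts, so $\alpha\ge3$. Let $Z_\Gamma=X+X'$ with $X,X'$ copositive. Every zero of $Z_\Gamma$ is then a zero of $X$. This includes $e_A$ for each maximum stable set $A$.

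Let $uv$ be an edge. As $\Gamma$ is α-critical, there is a set $S$ such that $S+u$ and $S+v$ are maximum stable sets. The vector $w=e_{S+u}+e_{S+v}$ has $w^\top(I+A_\Gamma)w=4\alpha$ and $w^\top Ew=4\alpha^2$, so it is also a zero. By (1),
$$(Xw)_u=(Xe_{S+u})_u=0.$$
This gives $X_{uv}=X_{uu}$, and by symmetry $X_{uv}=X_{vv}$.

As $\Gamma$ is connected, there is therefore a $\mu$ such that $Y=X-\mu Z_\Gamma$ vanishes on the diagonal and on all edges. By (1),
$$\sum_{j\in A}Y_{ij}=0\quad\text{for every maximum stable set $A$ and every } i\in A. \tag{2}$$
Consequently,
$$Y_{iu}=Y_{iv}\quad\text{if $S+u$ and $S+v$ are maximum stable sets and } i\in S. \tag{3}$$

We now show that $Y$ is constant on nonadjacent pairs. Let $D_1,\dots,D_\alpha$ be the parts of $G^+$, where $D_\alpha$ consists of the first apex. Let $o_p$ and $\omega$ be the vertices added in the second capping. Put $y_{pq}=Y_{o_po_q}$, and put $\lambda(v)=Y_{\omega v}$ for each vertex $v$ of $G^+$.

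1. Let $u\in D_p+o_p$ and $v\in D_q+o_q$ be nonadjacent, with $p\ne q$. Complete them to a maximum stable set with the caps of the other parts. Exchanging $v$ for $o_q$, and then $u$ for $o_p$, gives $Y_{uv}=y_{pq}$ by (3).

2. If $A$ is a $p$-set of $G^+$, then $A+\omega$ and $A+o_p$ are maximum stable sets. By (3) and step 1,
$$\lambda(v)=y_{pq}\quad\text{for } v\in A\cap D_q. \tag{4}$$
Every vertex of $G^+$ outside $D_\alpha$ lies in a $p$-set with $p=\alpha$, obtained by adding caps from the first capping. As $D_\alpha$ is a singleton, $\lambda$ is constant on each part.

3. Let $uv$ be a cross edge of $G^+$, and let $S$ be a transversal of $G^+$ with no other edge. Applying (3) to $S-u+\omega$ and $S-v+\omega$ gives $\lambda(u)=\lambda(v)$.

Since $G^+$ is connected, $\lambda$ is constant. Since $p$-sets exist for all $p$, (4) gives $y_{pq}=\lambda$ for all $p\ne q$. Thus $Y$ equals $\lambda$ on every nonadjacent pair, and (2) reads $(\alpha-1)\lambda=0$. Hence $Y=0$. □

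## 5 Making an arbitrary graph cop-irreducible

By Section 4, it is enough to place most of a given graph inside a blocked graph with few parts, so that its edges are essential. The idea is that of Berger's code [5]: if a word is stored together with its number of zeros, then changing a one to a zero can be detected. The check is carried out by a Boolean circuit, which we translate into a graph in the manner of Karp [13].

*Proof of Theorem 2.* Put
$$h=\lceil\log n\rceil,\qquad t=\lceil\sqrt{n/h}\,\rceil,\qquad m=th,\qquad t'=\lfloor n/m\rfloor-C_0,$$
where the integer constant $C_0$ is chosen below. Then $m=\Theta(\sqrt{n\log n})$, and for large $n$ we have $2\le t'\le t\le m<2^h$.

**The set $R$.** Identify $t'm$ of the vertices with $[t']\times[t]\times[h]$, and call them *data vertices*. The vertex $(x,g,b)$ lies in *row* $x$, *group* $g$ and *column* $(g,b)$. A *data pair* is a pair of data vertices in different rows and different groups.

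Let $R$ consist of all pairs that are not data pairs, together with all pairs between rows 1 and 2. At most $(C_0+1)m$ vertices are not data vertices, and each row and each group has at most $m$ vertices. Hence $|R|=O(nm)=O(\Lambda)$.

Let $J$ be a graph on $[n]$. We may assume that all data pairs between rows 1 and 2 are edges of $J$. For a data vertex $i$ and a row $x$ not containing it, let $c(i,x)$ count the vertices of row $x$ that lie outside the group of $i$ and are not adjacent to $i$ in $J$.

**The circuit.** Its inputs are $h$-bit numbers $\rho_1,\dots,\rho_t,\xi,\gamma$, and one bit $f_p$ for each of the $m$ columns $p$. A column is *flagged* if $f_p=1$. The circuit accepts when there is a group $g$ such that:

- (a) $\rho_g\ne\xi$, and $\rho_{g'}=\xi$ for all $g'\ne g$;
- (b) some column of group $g$ is flagged;
- (c) more than $\gamma$ columns outside group $g$ are flagged.

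This needs only $O(m)$ gates with two inputs each. Indeed, the bits $d_g$ indicating $\rho_g\ne\xi$ take $O(th)$ gates. Writing $g(p)$ for the group of column $p$, it remains to test
$$\sum_g d_g=1,\qquad \sum_p f_pd_{g(p)}\ge1,\qquad \sum_p f_p(1-d_{g(p)})>\gamma .$$
A binary tree of adders sums $m$ bits with $O(m)$ gates. We call the input bits and the gate outputs *wires*.

**The partitioned graph.** There are four kinds of parts. Each vertex *requires* values on certain wires.

1. Each wire has a part with two vertices, requiring the values 0 and 1.
2. Each gate has a part with one vertex for each line of its truth table, requiring the values in that line. For the output gate we keep only the accepting lines.
3. Each column $p$ has a part consisting of its data vertices and one *idle* vertex. The data vertex in row $x$ requires $f_p=1$ and $\rho_{g(p)}=x$. The idle vertex requires $f_p=0$.
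4. Each $b\in[h]$ has a part of *check vertices* $\langle b,x,\beta\rangle$, with $x\in[t']$ and $\beta\in\{0,1\}$. Such a vertex requires that $\xi=x$ and that bit $b$ of $\gamma$ is $\beta$.

The cross edges are the following.

- Each wire vertex is joined to the vertices of other parts that require the opposite value on its wire.
- A data pair is joined exactly when it is an edge of $J$.
- The check vertex $\langle b,x,\beta\rangle$ is joined to each data vertex $i$ outside row $x$ for which bit $b$ of $c(i,x)$ differs from $\beta$.

**The graph is blocked.** Suppose that $S$ is a stable transversal. Its wire vertices assign values that meet the requirements of all vertices of $S$. By the gate parts, these values form an accepting computation. Let $g$ be as in (a)–(c).

By (b), $S$ contains a data vertex $i$ of group $g$. It lies in row $\rho_g\ne\xi$. The check vertices of $S$ force $\xi\in[t']$ and, being nonadjacent to $i$, they force $\gamma=c(i,\xi)$. By (a) and (c), $S$ contains more than $\gamma$ vertices of row $\xi$ outside group $g$. None of them is adjacent to $i$, contradicting the definition of $c(i,\xi)$.

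**Edges on data pairs are essential.** Let $ij$ be such an edge, with $i$ in row $y$ and group $g$, and $j$ in row $x$. Select $i$, $j$ and the vertices counted by $c(i,x)$. Flag exactly their columns, and select the idle vertex of every other column.

Set $\rho_g=y$ and $\gamma=c(i,x)$, and set $\xi$ and all other $\rho_{g'}$ equal to $x$. The circuit accepts this input. Select the corresponding wire, gate and check vertices.

All requirements are met, and $i$ is adjacent to no selected check vertex. The selected vertices of row $x$ are adjacent neither to one another nor to check vertices of the form $\langle b,x,\beta\rangle$. So $ij$ is the only edge in this transversal.

**Completion.** Apply Lemma 4. Every column meets an essential edge between rows 1 and 2, so no column is deleted. The resulting tight graph therefore agrees with $J$ on all data pairs.

It has $k\le C_1m$ parts and at most $C_1m$ vertices other than data vertices, where $C_1$ is an integer constant independent of $C_0$. Two cappings add $2k+3$ vertices. Taking $C_0=3C_1+3$, we obtain
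$$t'm+C_1m+2k+3\le n.$$
We may thus duplicate vertices until the tight graph has exactly $n-2k-3$ vertices, and then cap it twice. The data vertices keep their labels, and the other vertices receive the remaining labels in $[n]$. No data pair has changed, and Lemmas 5 and 6 complete the proof. □

## 6 Counting maximal free sets

Let $\Omega$ be a finite ordered set and $\mathcal W$ a family of its subsets. A set $H\subseteq\Omega$ is *free* if it contains no member of $\mathcal W$. If $H$ is a maximal free set, then for each $e\notin H$ some $W\in\mathcal W$ has $W\setminus H=\{e\}$.

When the members of $\mathcal W$ have size at most $b$, the coding argument of Paturi, Pudlák and Zane [19] bounds the number of maximal free sets with a saving of order $|\Omega|/b$ in the exponent. We need a further factor of $\log b$, which we obtain under a different hypothesis.

A *probe* $\pi$ is a deterministic procedure which passes through $\Omega$ in order. At each element it decides whether to *inspect* it, that is, to learn whether it lies in an unknown set $H$. The decision may depend only on the results of earlier inspections. Let $\pi(H)$ be the set of inspected elements. Note that
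$$\pi(H')=\pi(H)\quad\text{whenever $H'$ and $H$ agree on } \pi(H). \tag{5}$$

**Lemma 7.** *Let $0<\varepsilon<1$, and let $b$ be an integer that is sufficiently large in terms of $\varepsilon$. Let $\Pi$ be a set of at most $2^{b^{1-\varepsilon}}$ probes, and assign a probe $\pi_W\in\Pi$ to each $W\in\mathcal W$. Let $\mathcal H$ be a family of maximal free sets such that*
$$W\subseteq\pi_W(H)\quad\text{and}\quad|\pi_W(H)\setminus H|\le b/10 \tag{6}$$
*whenever $H\in\mathcal H$, $W\in\mathcal W$ and $|W\setminus H|=1$. Then, with $q=\lfloor|\Omega|/b\rfloor$,*
$$|\mathcal H|\le2^{|\Omega|+1}\,b^{-\varepsilon q/50}.$$

We will run a random greedy process from every subset of $\Omega$, and show that, apart from a small family of exceptions, each member of $\mathcal H$ is reached with large total probability. The device of always using the first available member of $\mathcal W$ is borrowed from Razborov's proof of the switching lemma [20].

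*Proof.* We may assume that $q\ge1$. Fix disjoint sets $B_1,\dots,B_q\subseteq\Omega$ of size $b$, fix an order on $\mathcal W$, and put $t=\lfloor b^{\varepsilon/4}\rfloor$. Add to $\Pi$ the *empty probe*, which inspects nothing. The proof has four parts.

**1. Balanced sets.** Given $H\subseteq\Omega$ and probes $\pi_1,\dots,\pi_q\in\Pi$, put
$$V_a=B_a\setminus\bigcup_{a'<a}\pi_{a'}(H),\qquad z_a=|V_a\setminus H|,\qquad u_a=|V_a\cap H|. \tag{7}$$
Call $H$ *balanced* if it omits at least $2qb/5$ elements of $\bigcup_aB_a$ and, for every choice of probes,
$$\sum_a\max\{z_a-u_a,0\}\le\frac{qb}{20t}.$$

Choose $H$ uniformly at random, revealing it in the order of $\Omega$. By Hoeffding's inequality, the first condition fails with probability at most $\exp(-qb/50)$.

Now fix the probes and a set $L\subseteq[q]$. Whether an element belongs to $\bigcup_{a\in L}V_a$ is known before that element is revealed. Thus $\sum_{a\in L}(z_a-u_a)$ is a sum of $qb$ martingale differences, each bounded by 1 in absolute value. By Azuma's inequality it exceeds $qb/(20t)$ with probability at most $\exp(-qb/(800t^2))$.

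Taking a union bound over the probes and $L$, the proportion of unbalanced sets is at most
$$\exp(-qb/50)+2^{q(2+b^{1-\varepsilon})}\exp\bigl(-qb^{1-\varepsilon/2}/800\bigr)\le b^{-q}. \tag{8}$$

**2. The process.** Start with any *current set* $Y\subseteq\Omega$, and with $P=\emptyset$. For $a=1,\dots,q$, stage $a$ repeats the following step.

- If $B_a\setminus(P\cup Y)$ is empty, end the stage. Otherwise draw an element $e$ of this set uniformly at random.
- If no $W\in\mathcal W$ has $W\setminus Y=\{e\}$, add $e$ to $Y$.
- Otherwise *reject* $e$: take the first such $W$, add $\pi_W(Y)$ to $P$, and end the stage.

Let $M(H)$ be the probability of finishing with $Y=H$, summed over all starting sets. Then
$$\sum_{H\subseteq\Omega}M(H)=2^{|\Omega|}. \tag{9}$$

**3. Runs starting from $H$.** Fix a balanced $H\in\mathcal H$. By maximality, a run $\tau$ starting from $H$ never adds an element. In stage $a$ it either draws nothing, or it rejects one element $e_a$ because of a set $W_a$. Let $\pi_a$ be the empty probe in the first case and $\pi_{W_a}$ in the second. Define $V_a,z_a,u_a$ by (7).

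Call stage $a$ *good* if $z_a\ge b/10$ and $z_a-u_a\le b/t$. By (6) and balance,
$$\sum_az_a\ge\frac{2qb}5-\frac{qb}{10}=\frac{3qb}{10}.$$
So at least $q/5$ stages have $z_a\ge b/10$. By balance, at most $q/20$ stages have $z_a-u_a>b/t$. Hence at least $q/10$ stages are good.

**4. Runs ending at $H$.** For each good stage of $\tau$, choose a sequence $\sigma_a$ of between 1 and $t$ distinct elements of $V_a\cap H$. For the other stages let $\sigma_a$ be empty. Start the process from $H\setminus\bigcup_a\sigma_a$. We claim that it can draw, in each stage $a$, first the elements of $\sigma_a$ and then $e_a$ (if defined), producing the same sets $P$ as $\tau$ and finishing at $H$.

Suppose that this holds before stage $a$. The elements of $\sigma_a$ are available to be drawn, and they are accepted because $H$ is free. The current set is then
$$Y=H\setminus\bigcup_{a'>a}\sigma_{a'}.$$
If $e_a$ is undefined, then $V_a\subseteq Y$ and the stage ends.

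Otherwise, the sets $V_{a'}$ with $a'>a$ avoid $\pi_{W_a}(H)$, so $Y$ and $H$ agree on $\pi_{W_a}(H)$. By (6) we get $W_a\setminus Y=\{e_a\}$. As $Y\subseteq H$ and $e_a\notin H$, any $W$ with $W\setminus Y=\{e_a\}$ also has $W\setminus H=\{e_a\}$. So $W_a$ is still the first such set. By (5) we have $\pi_{W_a}(Y)=\pi_{W_a}(H)$, which proves the claim.

The probability of this new run is
$$\Pr(\tau)\prod_{a\text{ good}}\ \prod_{i=1}^{|\sigma_a|}\frac1{z_a+i}.$$
Its rejected and accepted elements determine $\tau$ and the sequences $\sigma_a$, so different choices give different runs. Summing over all choices,
$$M(H)\ge\sum_\tau\Pr(\tau)\prod_{a\text{ good}}\ \sum_{s=1}^t\ \prod_{i=1}^s\frac{u_a-i+1}{z_a+i}.$$
For a good stage, $i\le t$ and large $b$, we have
$$\frac{u_a-i+1}{z_a+i}\ge1-\frac{b/t+2t}{b/10}\ge1-\frac{11}t .$$
Each sum over $s$ is therefore at least $t(1-11/t)^t\ge t\exp(-12)\ge b^{\varepsilon/5}$. As $\sum_\tau\Pr(\tau)=1$, we obtain $M(H)\ge b^{\varepsilon q/50}$.

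By (9), $\mathcal H$ has at most $2^{|\Omega|}b^{-\varepsilon q/50}$ balanced members. Together with (8), this proves the lemma. □

## 7 An upper bound for α-critical graphs

We now apply Lemma 7 to complements of α-critical graphs, identifying a graph with its edge set. As in the method of Kleitman and Winston [14], we first record a small subgraph which controls the rest of the graph. Here it confines every clique to a few vertices and one small neighbourhood, apart from a set of exceptional vertices.

*Proof of Theorem 3.* The complement $H$ of an α-critical graph is a maximal $K_{r+1}$-free graph for some $r\in[n]$. We count these graphs in four steps.

**1. The recorded subgraph.** Start with $F=\emptyset$. While $H$ has a clique $K$ with more than $4|K|\log n$ edges outside $F$, add the edges of the first such clique, in some fixed order, to $F$. At the end $F\subseteq H$, and
$$\text{every clique $K$ of $H$ has at most $4|K|\log n$ edges outside $F$.} \tag{10}$$

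If $|F|=f$, the cliques used have total size at most $f/(4\log n)$. List their vertices, marking the last vertex of each clique and padding the list with blanks. This shows that there are at most
$$(2n+1)^{f/(4\log n)}\le2^{f/2}$$
possibilities for $F$. Each is contained in $2^{\binom n2-f}$ graphs. As $\sum_{f\ge0}2^{-f/2}<4$, at most $4\cdot2^{\binom n2-\Lambda/40}$ graphs have $f\ge\Lambda/20$.

From now on, fix $r$, and fix $F$ with $f<\Lambda/20$.

**2. The ground set.** Put $\Delta=\sqrt{n\log n}$, and let $U$ be the set of vertices of degree at most $\Delta$ in $F$. Then $|U|\ge n-2f/\Delta\ge9n/10$.

Let $\Omega$, in any order, be the set of pairs from $U$ that are not in $F$ and have fewer than $n^{1/4}/4$ common $F$-neighbours in $U$. At most $n\Delta^2$ paths of length two in $F$ have their centre in $U$. So the last condition excludes at most $4n^{7/4}\log n$ pairs, and $|\Omega|\ge n^2/3$ for large $n$.

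Fix also $H^*=H\setminus\Omega$. As it contains $F$, there are at most $2^{\binom n2-|\Omega|-f}$ choices for it.

Consider the $(r+1)$-sets $K$ all of whose pairs outside $\Omega$ lie in $H^*$. Let $\mathcal W$ consist of the corresponding sets $W=\Omega\cap\binom K2$, and for each $W$ fix one such $K$. Let $\mathcal H$ consist of the sets $H\cap\Omega$, where $H$ ranges over the maximal $K_{r+1}$-free graphs with the given $F$ and $H^*$. These sets are maximal free sets.

**3. The probes.** Suppose that $|W\setminus H|=1$ for one of these graphs $H$. Then the corresponding set $K$ spans exactly one non-edge of $H$. Put $K'=K\cap U$ and $s=|K'|$. Removing one end of the non-edge and applying (10), we see that at most $5s\log n$ pairs from $K'$ lie outside $F$.

We claim that there are $T\subseteq K'$ and $v\in U$, depending only on $K$ and $F$, such that
$$|T|\le n^{1/4},\qquad K'\subseteq T\cup N_F[v],\qquad\text{every pair in $W$ meets } T. \tag{11}$$

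If $s\le n^{1/4}$, take $T=K'$ and any $v\in U$. Otherwise choose $v\in K'$ with at most $10\log n$ non-neighbours in $F[K']$. Let $T$ consist of these non-neighbours, together with all vertices having more than $s/3$ non-neighbours in $F[K']$. Then $|T|\le40\log n\le n^{1/4}$. Two vertices of $K'\setminus T$ have at least $s/3-2\ge n^{1/4}/4$ common $F$-neighbours in $U$, so they do not form a pair of $\Omega$. This proves (11).

For $j\in T\cup N_F[v]$, let the *star* $S_j$ consist of the pairs of $\Omega$ joining $j$ to a vertex of $T$. The probe $\pi_{T,v}$ inspects a pair exactly when it lies in some star in which fewer than two non-edges have been found so far. Put $\pi_W=\pi_{T,v}$. Sets $W$ that never satisfy $|W\setminus H|=1$ receive the empty probe.

We check (6) for any of our graphs $H$ with $|W\setminus H|=1$. For $j\in K'$, the star $S_j$ lies in $W$. It therefore contains at most one non-edge and is inspected completely. By (11), these stars cover $W$.

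Moreover, each inspected non-edge is the first or second one found in some star. So the number of inspected non-edges is at most
$$2(n^{1/4}+\Delta+1)\le3\Delta.$$
Thus (6) holds with $b=\lceil30\Delta\rceil$.

**4. The count.** For large $n$ there are at most $(n+1)^{n^{1/4}+1}\le2^{b^{2/3}}$ probes, so Lemma 7 applies with $\varepsilon=1/3$. We have $q\ge n^2/(100\Delta)$ and $\log b\ge\frac12\log n$. Since $n^2(\log n)/\Delta=\Lambda$, it follows that
$$|\mathcal H|\le2^{|\Omega|+1-\Lambda/30000}.$$
Summing over $r$, $F$ and $H^*$, the number of α-critical graphs is at most
$$4\cdot2^{\binom n2-\Lambda/40}+n\sum_{f\ge0}2^{f/2}\,2^{\binom n2-f+1-\Lambda/30000}\le2^{\binom n2-\Lambda/40000}$$
for large $n$. □

Lemma 7 also gives information about typical members of our classes.

**Corollary 8.** *Fix $0<\varepsilon<1/2$. In each of the classes 1–3 of Theorem 1, the proportion of graphs with $\alpha(G)\le n^{1/2-\varepsilon}$ tends to zero as $n\to\infty$.*

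*Proof.* Fix $r\le n^{1/2-\varepsilon}$. Let $\Omega$ be the set of all pairs, let $\mathcal W$ consist of the edge sets of the copies of $K_{r+1}$, and let $\pi_W$ inspect exactly $W$. With $b=\lceil n^{(1-\varepsilon)/2}\rceil$ and $n$ large, condition (6) holds and there are at most $n^{r+1}\le2^{b^{1-\varepsilon}}$ probes.

Apply Lemma 7 and sum over $r$. For some $c_\varepsilon>0$, at most $2^{\binom n2-c_\varepsilon n^{(3+\varepsilon)/2}}$ α-critical graphs have such a small stability number. This is negligible compared with the lower bound in Theorem 1. □

## 8 Recognising extreme copositive matrices

The class DP consists of the intersections of a language in NP with a language in coNP. Papadimitriou and Wolfe [18] proved that it is DP-complete to decide whether a formula in conjunctive normal form is *minimally unsatisfiable*. This means that it is unsatisfiable, but becomes satisfiable when any clause is removed. They used this result to study facets of polytopes, and capping lets us transfer it to the copositive cone.

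**Theorem 9.** *Deciding whether a rational symmetric matrix is an extreme copositive matrix is DP-complete.*

*Proof.* Copositivity is in coNP [17]. By [8, Theorem 17], a nonzero copositive $X$ is extreme exactly when its multiples are the only symmetric solutions $Y$ of
$$(Yv)_i=0\quad\text{for all minimal zeros $v$ of $X$ and all $i$ with } (Xv)_i=0.$$
At most $n^2$ minimal zeros are needed to span these equations. Each of them spans the kernel of the principal submatrix on its support [12], and so has polynomial size after scaling.

Conversely, by (1), any list of zeros whose equations leave only the multiples of $X$ proves that a copositive $X$ is extreme. The existence of such a list of polynomial size is an NP property, so the problem is in DP.

For hardness, take a formula, which we may assume to have at least one clause and no empty clause. Form a partitioned graph $G$ with a part $\{x,\bar x\}$ for each variable that occurs, and a part for each clause with one vertex per literal. Join each clause vertex to the opposite literal in the corresponding variable part. Then $G$ is blocked exactly when the formula is unsatisfiable. In that case, a cross edge at a clause is essential exactly when the other clauses can be satisfied together.

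Let $k$ be the number of parts, and put $X=(k+1)(I+A_{G^{++}})-E$. There are three cases.

1. The formula is minimally unsatisfiable. Then every variable occurs with both signs, so $G$ is tight. By Lemmas 5 and 6, $X=Z_{G^{++}}$ is extreme.
2. The formula is satisfiable. Then $\alpha(G^{++})=k+2$, and $X$ is not copositive.
3. The formula is unsatisfiable, but not minimally so. Then $G-ij$ is blocked for some cross edge $ij$, and hence $\alpha(G^{++}-ij)\le k+1$. So $X-(k+1)(e_ie_j^\top+e_je_i^\top)$ is copositive, and $X$ is not extreme. □

## 9 Conclusion

We have determined the order of the second term in the logarithm of the number of α-critical graphs. Requiring cop-irreducibility, or extremality of $Z_G$, does not change this order. In particular, for large $n$ the sign pattern of an extreme copositive matrix with two distinct entries can be prescribed freely on all but $O(n^{3/2}\sqrt{\log n})$ of the positions above the diagonal, and this order cannot be lowered.

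Some questions remain open. We do not know whether the deficit in the exponent, divided by $\Lambda$, converges. Our estimates also do not decide whether almost all α-critical graphs are cop-irreducible, or whether almost all cop-irreducible graphs give extreme matrices, as the computations in [7] might suggest. Finally, the graphs of Section 5 have stability number $O(\sqrt{n\log n})$, and it would be interesting to know whether the exponent $1/2$ in Corollary 8 is sharp.
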